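# A square root law for scheduling aircraft with holding patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well arrival traffic can be scheduled in polynomial time when aircraft may be delayed by holding loops, a question raised by Bayen, Tomlin, Ye and Zhang in 2003. Each of $N$ aircraft has arrival intervals which repeat with the duration $T$ of a loop, and landings must be at least $\Delta$ apart. For $\Delta\le T$, we give a polynomial time algorithm whose makespan exceeds the optimum $C^*$ by at most $6\sqrt{TC^*}+5T$. The same guarantee holds for the mean landing time. We then prove that, unless P = NP, the exponent $1/2$ cannot be lowered for either objective, even if $T=4\Delta$ and every aircraft has a single arrival time per loop.

The algorithm yields approximation schemes for both objectives when $T/\Delta$ is bounded. When $T/\Delta$ is unrestricted and every aircraft has one interval per loop, we lower the known approximation ratio for the makespan from 3 to 2, and prove that every smaller constant is NP-hard to achieve. Finally, the total number of loops is NP-hard to approximate within $N^{1-\varepsilon}$.

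## 1 INTRODUCTION

### 1.1 Origins of the problem

A controller can delay an arriving aircraft in two ways. Speed changes and small detours move its landing time continuously within an interval $[a_i,b_i]$. A holding pattern adds a whole number of loops, each of duration $T$. The possible landing times therefore form the set $[a_i,b_i]+T\mathbb N$. One time must be chosen for each aircraft, with any two at least $\Delta$ apart. Typical values are four minutes for $T$ and one minute for $\Delta$.

Bayen, Tomlin, Ye and Zhang [3] sought scheduling algorithms whose running time is guaranteed, so that they can be used online. They solved the problem without holding. For the problem with holding, they asked whether the minimum makespan can be computed in polynomial time. They also singled out three other objectives: the sum of the landing times, the total number of loops, and the number of aircraft put on hold.

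The practical question is how much delay one must accept in exchange for a guaranteed running time. For the makespan and the mean landing time, we show that the answer is the square root of the optimum, when time is counted in loops. An error of this order is achievable for all $\Delta\le T$, and every smaller power is NP-hard to achieve at the typical ratio $T/\Delta=4$.

### 1.2 Complexity of the problem, related work

Jobs of equal length with one time window each can be scheduled in polynomial time, even on identical parallel machines [10]. With several windows per job, feasibility is NP-complete [11]. Holding patterns make every instance feasible, so the difficulty lies in the quality of the schedule.

Bayen et al. [4] combined dynamic programming and linear programming to approximate the makespan within a factor 3 and the sum of landing times within a factor 5. To our knowledge these are the best earlier guarantees. Artiouchine, Baptiste and Dürr [1] studied the largest achievable separation under holding, and gave polynomial special cases and a branch and cut method.

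The closest hardness result comes from graph coloring. Bonomo, Faenza and Oriolo [5] proved that it is NP-complete to color a unit interval graph when each vertex has an upper bound on its color. If colors are read as loops, numbered backwards, this already implies that the exact makespan problem is NP-hard for unrestricted $T/\Delta$. Our lower bounds concern the size of the unavoidable error, and the main one holds for a fixed ratio $T/\Delta$.

Our algorithms use three known devices: the shortest latency rule for rotating drums [12], the bucket rounding of Shmoys and Tardos [9], and the integrality of cumulative job counts in equal length scheduling [7]. The Appendix passes information through stacks of nested windows, an idea used by Elffers and de Weerdt [8] for jobs of two lengths. The main new ingredient is Lemma 4, which turns one unavoidable late landing into a backlog of square root size.

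Section 2 states the problem and two preliminary lemmas. Section 3 gives the algorithms, and Section 4 the lower bounds. Section 5 collects the results and the remaining questions. The lower bound of 2 for the makespan ratio is proved in the Appendix.

## 2 PROBLEM FORMULATION

Without holding, aircraft $i\in\{1,\dots,N\}$ can arrive at any time of $W_i=\bigcup_{k=1}^{n_i}[a_{i,k},b_{i,k}]$. The endpoints are nonnegative integers, and $T$ and $\Delta$ are positive integers, all written in binary. Rational data can be scaled to this form. A *schedule* is a vector $(t_1,\dots,t_N)$ such that

$$
\begin{array}{ll}
t_i\in S_i:=W_i+T\mathbb N & i\le N,\\
|t_i-t_j|\ge\Delta & j<i\le N,
\end{array}\tag{1}
$$

where $\mathbb N=\{0,1,\dots\}$. In the *one interval case*, $W_i=[a_i,b_i]$ for all $i$. The *makespan* and the *mean landing time* are

$$C=\max_i t_i+\Delta,\qquad \bar t=\frac1N\sum_i t_i .$$

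As in [4], the makespan is the time at which the runway becomes free again. The definition in [3] is smaller by $\Delta$. A star denotes an optimal value.

The *number of loops* of aircraft $i$ is the least $k\in\mathbb N$ with $t_i-kT\in W_i$. The aircraft is *held* if this number is positive. We also put

$$P=T\lceil \Delta/T\rceil .$$

Thus $\Delta\le P<T+\Delta$, and $P=T$ in the physical case $\Delta\le T$.

### 2.1 Linear programming relaxation

**Lemma 1.** *One can compute in polynomial time a set $\mathcal T$ of integers with the following property. For every schedule, there is a schedule with all times in $\mathcal T$ in which no aircraft lands later.*

**Proof —** Number the aircraft in their order of landing. Keep this order, and land each one as early as possible. Let $A$ be the set of left endpoints $a_{i,k}$.

We have $t_1\in A$. For $i>1$, either $t_i=t_{i-1}+\Delta$, or $t_i=a+hT$ for a left endpoint $a$ of aircraft $i$ and some $h\in\mathbb N$. If $h\ge1$, then $t_i-T\in S_i$, so $t_i<t_{i-1}+\Delta+T$.

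Let $A'=\{a+j\Delta: a\in A,\ 0\le j<N\}$. By induction, every $t_i$ lies in $A'+[0,NT)$ and is congruent modulo $T$ to an element of $A'$. At most $N|A'|^2$ integers have these two properties. They form $\mathcal T$. □

Let $f_i$ be nondecreasing cost functions which can be evaluated in polynomial time. The value $+\infty$ is allowed, and expresses a deadline. Introduce a variable $x_{it}$ for each $t\in S_i\cap\mathcal T$ with $f_i(t)<\infty$, and consider

$$
\begin{array}{lll}
\textbf{min:} & \sum_{i,t} f_i(t)\,x_{it} &\\
\textbf{s.t.:} & \sum_t x_{it}=1 & i\le N\\
& \sum_i\sum_{t\in(s-\Delta,s]}x_{it}\le1 & s\in\mathcal T\\
& x_{it}\ge0. &
\end{array}\tag{2}
$$

By Lemma 1, the value of (2) is at most the cost $\sum_i f_i(t_i)$ of any schedule. We call $x_{it}$ a *mass* at time $t$. The capacity constraint then holds for every real $s$: if $(s-\Delta,s]$ meets $\mathcal T$, apply the constraint at the last point of $\mathcal T$ in this interval.

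### 2.2 Solution for fixed phases

Suppose that each aircraft must land at a time congruent to a given $u_i$ modulo some $Q>0$. The procedure $\mathsf{Dispatch}(Q,\tau)$ opens the runway at time $\tau$. Whenever the runway becomes free, it lands next the remaining aircraft whose next congruent time comes first. A landing at time $t$ occupies the runway during $[t,t+\Delta)$.

Define the *load* at $\theta\in\mathbb R$ by

$$\lambda(\theta)=\bigl|\{(i,k): k\in\mathbb Z,\ u_i+kQ\in(\theta-\Delta,\theta]\}\bigr| .$$

The next lemma is a form of the drum scheduling bound of Stone and Fuller [12].

**Lemma 2.** *Suppose that $\lambda(\theta)\le|(\theta+Q\mathbb Z)\cap[\tau,\tau+L)|$ for all $\theta$. Then $\mathsf{Dispatch}(Q,\tau)$ lands all aircraft in $[\tau,\tau+L)$.*

**Proof —** Let $\theta=t_i$ be the landing time of aircraft $i$. Consider a time $\theta-kQ\ge\tau$ with $k\ge0$. The runway is not idle at that time, since aircraft $i$ could have used it. Hence $\theta-kQ\in[t_j,t_j+\Delta)$ for some $j$, that is, $t_j+kQ\in(\theta-\Delta,\theta]$.

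Different values of $k$ give different pairs in the definition of the load. Therefore $\lambda(\theta)\ge|(\theta+Q\mathbb Z)\cap[\tau,\theta]|$. If $\theta\ge\tau+L$, this contradicts the hypothesis. □

## 3 SCHEDULING ALGORITHMS

The first algorithm cuts time into blocks. Rounding the fractional solution wastes a constant number of loops in each block, while waiting until all the aircraft of a block are available costs the length of that block. Blocks of linearly increasing length balance the two losses.

**Theorem 1.** *Let the numbers $n_i$ of intervals be arbitrary, and let (2) be feasible. The following polynomial time algorithm finds target times $u_i\in S_i$ and a schedule $(t_i)$ such that $\sum_i f_i(u_i)$ is at most the value of (2), and*

$$u_i\le t_i,\qquad t_i+\Delta\le u_i+6\sqrt{Pu_i}+5P\qquad\text{for every } i.\tag{3}$$

> **Scheduling algorithm**
>
> 1. Solve (2).
> 2. For $h\ge1$, let block $h$ be the interval $[(h-1)^2P,\,h^2P)$. In each block, sort the positive masses $x_{it}$ by $t\bmod P$. Pour them in this order into buckets of capacity 1, splitting a mass when a bucket becomes full. Each block has its own buckets.
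> 3. For each piece of $x_{it}$ in a bucket, join aircraft $i$ to that bucket by an edge with label $t$ and cost $f_i(t)$. Find a minimum cost matching which covers all aircraft. Let $u_i$ be the label of the edge chosen for $i$.
> 4. Land the aircraft whose targets lie in block $h$ by $\mathsf{Dispatch}(P,s_h)$, where $s_h=(h^2+2h-3)P$.

**Proof — Cost.** The pieces form a fractional bipartite matching which covers every aircraft, and its cost is the value of (2). The bipartite matching polytope is integral. Hence step 3 finds a matching of no greater cost.

**Load.** Fix a block $h$ and a number $\theta$. Since $\Delta\le P$, the intervals $(\theta-\Delta,\theta]+kP$, $k\in\mathbb Z$, are disjoint. The block has length $(2h-1)P$, so it meets at most $2h$ of them. The masses of the block which lie in these intervals therefore total at most $2h$.

In the order of step 2, these masses form either one consecutive run, or an initial run and a final run. An initial run of total mass $\mu$ meets $\lceil\mu\rceil$ buckets, and any other run of total mass $\mu$ meets at most $\lceil\mu\rceil+1$. So at most $2h+2$ buckets are met. Each bucket supplies at most one target. The targets of the block thus have load $\lambda(\theta)\le2h+2$, with $Q=P$.

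**Landing times.** By Lemma 2, the aircraft of block $h$ land in $[s_h,\,s_h+(2h+2)P)$. They have all cleared the runway by $s_h+(2h+3)P=s_{h+1}$, so different blocks do not interfere.

For an aircraft of block $h$, we have $t_i\ge s_h\ge(h^2-1)P>u_i-P$. As $t_i\equiv u_i\pmod P$, it follows that $t_i\in u_i+P\mathbb N\subseteq S_i$. The output is therefore a schedule. Finally,

$$t_i+\Delta\le s_{h+1}=\bigl((h-1)^2+6(h-1)+5\bigr)P,$$

and $(h-1)^2P\le u_i$ gives (3).

**Complexity.** The linear program has polynomial size. Only blocks with positive mass are processed, and there are at most $|\mathcal T|$ of them. □

**Corollary 2.** *Let $V$ be either the makespan or the mean landing time, and let the $n_i$ be arbitrary.*

*(a) A schedule with $V\le V^*+6\sqrt{PV^*}+5P$ can be found in polynomial time.*

*(b) For fixed $R\ge1$ and $\varepsilon>0$, a schedule with $V\le(1+\varepsilon)V^*$ can be found in polynomial time on all instances with $T\le R\Delta$.*

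**Proof —** (a) For the mean, take $f_i(t)=t$, average (3), and use the concavity of the square root.

For the makespan, let $C_0$ be the least element of $\mathcal T+\Delta$ for which (2) is feasible using only times $t\le C_0-\Delta$. Lemma 1 gives $C_0\le C^*$. Apply Theorem 1 with this deadline.

(b) We may assume $\varepsilon\le1$. We have $V^*\ge(N-1)\Delta/2$ and $P\le(R+1)\Delta$. The relative error in (a) is thus at most $\varepsilon$ once $N$ exceeds a constant multiple of $R/\varepsilon^2$. For smaller $N$, try all landing orders, and land each aircraft as early as possible. □

If the optimal schedule lasts only a few loops, the additive bound gives a poor ratio. In the one interval case, a rounding which wastes no capacity covers this range.

**Theorem 3.** *In the one interval case, for all $T$ and $\Delta$, a schedule with $C\le2C^*$ can be found in polynomial time.*

**Proof —** Take $C_0$ and the corresponding solution $x$ from the preceding proof. Let $W_i'=[a_i,\min(b_i,C_0-\Delta)]$, and let $A_i$ be its image on the circle $\mathbb R/T\mathbb Z$. This image is a closed arc or the whole circle. Modulo $T$, all the mass of aircraft $i$ lies in $A_i$.

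**Rounding.** Define a periodic measure $\nu$ by placing mass $x_{it}$ at every point of $t+T\mathbb Z$. Choose $G$ with $G(0)=0$ and $G(z)-G(y)=\nu((y,z])$ for all $y<z$. Put $\lfloor G(z)\rfloor-\lfloor G(z^-)\rfloor$ *marks* at each point $z$.

Since $G(z+T)=G(z)+N$, the marks are periodic and define $N$ marks on the circle. An interval of mass $\mu$ contains at least $\lfloor\mu\rfloor$ and at most $\lceil\mu\rceil$ marks.

**Matching.** We match each aircraft $i$ to its own mark in $A_i$. To check Hall's condition, take a set $X$ of aircraft. If their arcs cover the circle, they contain all $N$ marks. Otherwise their union consists of disjoint closed arcs. Each of these has mass at least the number of aircraft of $X$ whose arcs it contains, and hence has at least that many marks. So the matching exists. Choose $u_i\in W_i'$ congruent to the mark of aircraft $i$.

**Landing times.** With $Q=T$, the load $\lambda(\theta)$ is the number of marks in $(\theta-\Delta,\theta]$. The $\nu$-mass of this interval is the sum, over $k\in\mathbb Z$, of the $x$-mass of $(\theta+kT-\Delta,\theta+kT]$. Each term is at most 1, and vanishes unless $\theta+kT\in[0,C_0)$. Therefore

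$$\lambda(\theta)\le|(\theta+T\mathbb Z)\cap[0,C_0)| .$$

Let $\tau=T\lfloor(C_0-\Delta)/T\rfloor$. By Lemma 2, $\mathsf{Dispatch}(T,\tau)$ lands all aircraft in $[\tau,\tau+C_0)$. Since $t_i\ge\tau>u_i-T$, we have $t_i\in u_i+T\mathbb N\subseteq S_i$. The makespan is less than $\tau+C_0+\Delta\le2C_0$. □

## 4 LIMITS ON PERFORMANCE

**Theorem 4.** *Let $V$ be either the makespan or the mean landing time. Fix $c>0$ and $0<\varepsilon\le1/2$. Unless P = NP, no polynomial time algorithm always finds a schedule with*

$$V\le V^*+c\,T\,(1+V^*/T)^{1/2-\varepsilon},\tag{4}$$

*even if $T=4\Delta$ and every $W_i$ is a single point.*

All our reductions use the following coordinates. Suppose that $T\ge(n+1)\Delta$. The integer time

$$(r-1)T+(j-1)\Delta+\sigma,\qquad r\ge1,\quad 1\le j\le n,\quad 0\le\sigma<\Delta,$$

has *round* $r$, *column* $j$ and *offset* $\sigma$. The pair $(r,j)$ is its *slot*. Landings at such times are $\Delta$ apart if and only if both of the following hold:

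- Each slot contains at most one landing.
- If a round has landings in columns $j$ and $j+1$, the offset of the first is at most the offset of the second.

A *board of height $K$* is an instance with $n=3$, $T=4\Delta$, and $K$ aircraft in each of the three columns. Each $W_i$ is a single time, which lies in one of the rounds $1,\dots,K$. This is the *release round* of the aircraft. Holding changes the round of an aircraft, but not its column or its offset. We may take for $\Delta$ any integer larger than all the offsets.

An aircraft is *late* if it lands after round $K$. A schedule is *perfect* if no aircraft is late.

### 4.1 One late aircraft

**Lemma 3.** *It is NP-hard to decide whether a board of height $q$ has a perfect schedule, even if the release rounds in its first column are exactly $1,\dots,q$.*

**Proof — A covering problem.** Take a 3-SAT formula in which every variable occurs with both signs. Create one point for each occurrence of a literal and one for each clause. Number the points $1,\dots,L$ so that the occurrences of each literal are consecutive and the clauses come last. Define *choices*, each between two disjoint intervals of points:

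- For each variable, choose between its positive occurrences and its negative occurrences.
- For each occurrence, choose between its own point and the point of its clause.

One can select one interval from each choice so as to cover all points if and only if the formula is satisfiable. Indeed, given a satisfying assignment, each variable selects its true occurrences, each true occurrence selects its clause, and each false occurrence selects itself. Conversely, an occurrence which covers its clause must itself be covered by its variable. So the selections of the variables satisfy the formula.

**The board.** Let $q$ be three times the number of choices. Column 1 has $q$ aircraft of offset 0, with release rounds $1,\dots,q$. They place no restriction on the other columns.

Write the two intervals of choice number $g$ as $(\alpha,\beta]$ and $(\gamma,\delta]$, where $0\le\alpha<\beta\le\gamma<\delta\le L$ are integers. This choice contributes six aircraft, listed here as (level, offset):

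$$
\begin{array}{llll}
\text{column 2:} & (\alpha,\,2g), & (\delta,\,2g), & (\gamma,\,2g+1);\\
\text{column 3:} & (\beta,\,2g), & (\alpha,\,2g+1), & (\delta,\,2g+1).
\end{array}
$$

Call $\beta,\delta,\delta$ the three *reference levels* of the choice. Put $d_0=0$. For $1\le\ell\le L$, let $d_\ell$ be one plus the number of reference levels below $\ell$, counted over all choices with multiplicity. The sequence $d_\ell$ is nondecreasing, and $d_L<q$ because some choice has $\delta=L$. An aircraft of level $\ell$ receives release round $d_\ell+1$.

**Equivalence.** In a perfect schedule, each round pairs an aircraft of column 2 with one of column 3. By the order of the offsets, the choice number of the first is at most that of the second. The choice numbers have the same sum in both columns, so every pair comes from a single choice.

Define the level of a pair as the larger of its two levels. The sets of rounds available to the pairs are nested. By Hall's theorem, the pairs can be assigned to the rounds $1,\dots,q$ if and only if

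$$\text{at least } d_\ell \text{ pairs have level below } \ell,\qquad \ell=1,\dots,L.\tag{5}$$

Within a choice, the only forbidden pair is $(\gamma,2g+1)$ with $(\beta,2g)$. This leaves four pairings, whose levels are

$$(\alpha,\delta,\delta),\qquad(\beta,\gamma,\delta),\qquad(\beta,\delta,\delta),\qquad(\gamma,\delta,\delta).$$

Compare the number of these levels below $\ell$ with the number of reference levels of the choice below $\ell$. The first pairing gains one for $\ell\in(\alpha,\beta]$ and changes nothing elsewhere. The second gains one for $\ell\in(\gamma,\delta]$ and changes nothing elsewhere. The last two never gain.

Condition (5) asks for a total gain of at least one at every $\ell$. It can therefore be met exactly when the covering problem has a solution. □

### 4.2 A backlog of square root size

Repeating a hard board does not automatically multiply the number of late aircraft. The copies can exchange rounds, and a single vacant slot can start a chain of exchanges which helps all of them. We arrange the copies so that any two are far apart either in time or in offset. Each vacant slot then supports only a limited number of exchanges.

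**Lemma 4.** *Let $\mathcal B$ be a board as in Lemma 3, and let $m\ge1$. In time polynomial in $m$ and the size of $\mathcal B$, one can construct a board $\mathcal B_m$ of height $K=qm^2$ with the following properties.*

*(a) If $\mathcal B$ has a perfect schedule, then so does $\mathcal B_m$.*

*(b) Otherwise, every schedule of $\mathcal B_m$ has at least $m/(q+13)$ late aircraft in some column.*

**Proof — Construction.** Divide the $K$ rounds into $m$ *tiers* of $qm$ consecutive rounds, numbered from 0. Divide each tier into $q$ *bands* of $m$ consecutive rounds, numbered from 1.

Take $m^2$ copies of $\mathcal B$, numbered $p=0,\dots,m^2-1$, and attach copy $p$ to tier $p\bmod m$. Let $D$ exceed all the offsets of $\mathcal B$. Consider an aircraft of $\mathcal B$ with offset $\sigma$ and release round $\rho$. In copy $p$ it keeps its column, has offset $pD+\sigma$, and is released in the first round of band $\rho$ of the tier of that copy.

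For (a), give the $m$ copies attached to a tier different rounds in each band of that tier. Each copy then follows the perfect schedule of $\mathcal B$ on its own $q$ rounds.

**Three kinds of defect.** For (b), consider a schedule, and let $E$ be the largest number of late aircraft in a column. Each column then has at most $E$ vacant slots in rounds $1,\dots,K$. This implies:

> (∗) If exactly $r$ aircraft of a column are released in rounds $1,\dots,r$, where $r\le K$, then at most $E$ of them land after round $r$.

Indeed, no other aircraft can fill those $r$ slots. Statement (∗) applies to every column at the end of each tier, and to column 1 at the end of each band.

Every copy has at least one of the following defects:

1. One of its aircraft is late.
2. One of its aircraft in column 1 lands after the band in which it is released.
3. For $j=1$ or $j=2$, it uses some round $r\le K$ in column $j$ but not in column $j+1$.

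To see this, observe that a copy without defects uses the same $q$ rounds in all three columns, one from each band of its tier. Renumbering these rounds $1,\dots,q$ gives a perfect schedule of $\mathcal B$, which does not exist.

At most $3E$ copies have defect 1. There are $qm$ bands in all, so by (∗) at most $qmE$ copies have defect 2.

**Counting exchanges.** Fix $j\in\{1,2\}$. From now on we consider only rounds $r\le K$. A round responsible for defect 3 in copy $p$ is either vacant in column $j+1$, or used there by another copy $p'$. The first case occurs for at most $E$ rounds. In the second case the order of the offsets forces $p<p'$, and we call the round a *move* from $p$ to $p'$.

*Moves between copies of the same tier.* Fix $h\in\{0,\dots,m^2-1\}$. Let $X$ and $X'$ be the sets of rounds used by copies $0,\dots,h$ in columns $j$ and $j+1$ respectively. Then

$$|X|\le q(h+1),\qquad |X'|\ge q(h+1)-E .$$

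By the order of the offsets, a round of $X'\setminus X$ is vacant in column $j$. Hence $|X'\setminus X|\le E$, and so $|X\setminus X'|\le2E$. In particular, at most $2E$ moves satisfy $p\le h<p'$. Summing over $h$ gives

$$\sum_{\text{moves}}(p'-p)\le2m^2E .$$

A move between copies of the same tier has $p'-p\ge m$. There are thus at most $2mE$ such moves.

*Moves between copies of different tiers.* The round of such a move lies in only one tier, so one of its two aircraft lands after the tier in which it was released. By (∗), each column contains at most $mE$ such aircraft. There are thus at most $2mE$ moves of this kind as well.

Adding up the three defects, with both values of $j$, gives

$$m^2\le3E+qmE+2(E+4mE)\le(q+13)\,mE .$$

This proves (b). □

### 4.3 Consequences

A *tail of length $H$* is added to a board of height $K$ as follows. In each column, release one further aircraft of offset 0 in each of the rounds $K+1,\dots,K+H$.

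A perfect schedule extends to the tail without further holding. On the other hand, suppose that a column has $E$ late aircraft of the board. Then

$$\text{at most } r-E \text{ aircraft of this column have landed by round } r,\qquad r\ge K.\tag{6}$$

**Proof of Theorem 4 —** Take $\mathcal B$ from Lemma 3. Put $K=qm^2$ and $E_0=m/(q+13)$, where $m$ is chosen so that

$$E_0>1+6c\,(1+2K)^{1/2-\varepsilon}.\tag{7}$$

The right side is at most $1+6c\sqrt{3q}\;m^{1-2\varepsilon}$, so a value of $m$ polynomial in $q$ suffices.

**Makespan.** If $\mathcal B$ has a perfect schedule, then $\mathcal B_m$ has $C^*\le KT$. Otherwise, at least $E_0$ aircraft land in different rounds after round $K$, so $C^*\ge(K+E_0-1)T$. By (7), an algorithm satisfying (4) distinguishes the two cases.

**Mean landing time.** Add a tail of length $K$ to $\mathcal B_m$, so that $N=6K$. Columns and offsets are fixed, so the sum of the landing times is a known constant plus $T$ times the sum of the landing rounds. Let $V_0\le2KT$ be the mean obtained when every column uses exactly the rounds $1,\dots,2K$. If $\mathcal B$ has a perfect schedule, then $V^*=V_0$.

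Suppose that it has none. The sum of the landing rounds in a column equals the sum, over $r\ge0$, of the number of its aircraft which land after round $r$. For $r<2K$ this number is at least $2K-r$. By Lemma 4 and (6), in some column it is at least $2K-r+E_0$ for all $K\le r<2K$. Hence

$$V^*\ge V_0+\frac{TKE_0}{6K}=V_0+\frac{TE_0}{6}.$$

By (7), the algorithm again distinguishes the two cases. □

We turn to the two objectives which count holding directly. Part (a) below is an immediate application of a known algorithm.

**Theorem 5.** *In the one interval case:*

*(a) The number of held aircraft can be minimized in polynomial time.*

*(b) If $\Delta\le T$, the total number of loops can be approximated within a factor $2N$ in polynomial time.*

*(c) For every fixed $0<\varepsilon<1$, it is NP-hard to approximate the total number of loops within $N^{1-\varepsilon}$, even if $T=4\Delta$ and $a_i=b_i$ for all $i$.*

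**Proof —** (a) For jobs of equal length with release times and deadlines, a largest subset which can be scheduled on one machine can be found in polynomial time [2]. This gives a largest set of aircraft which can land without holding. Insert the other aircraft one at a time, each at the first time $a_i+kT$ which respects the separation.

(b) Use the same schedule. Each landing already placed forbids an open interval of length $2\Delta\le2T$, and hence at most two values of $k$. So every inserted aircraft makes fewer than $2N$ loops. The number of inserted aircraft is a lower bound on the optimal number of loops.

(c) Add a tail of length $H$ to the board of Lemma 3, so that $N=3(q+H)$. If the board has a perfect schedule, then $3q^2$ loops suffice. Otherwise, by (6), some released aircraft is still waiting after each of the rounds $q,\dots,q+H-1$, so at least $H$ loops are needed. A value of $H$ polynomial in $q$ gives $H>3q^2N^{1-\varepsilon}$. □

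The last result shows that Theorem 3 is optimal. In particular, the bound on $T/\Delta$ in Corollary 2(b) cannot be dropped for the makespan.

**Theorem 6.** *In the one interval case, with $T/\Delta$ unrestricted, it is NP-hard to approximate the makespan within $2-\varepsilon$, for every fixed $0<\varepsilon\le1$.*

The proof is given in the Appendix.

## 5 SUMMARY, OPEN PROBLEMS

The following array collects the results for the one interval case, which is the model of [3]. Here $V$ is the makespan or the mean landing time. The first two rows also hold with several intervals per aircraft.

| Objective and measure | Polynomial time | NP-hard |
|---|---|---|
| $V$, additive error | $6\sqrt{PV^*}+5P$ | $cT(1+V^*/T)^{1/2-\varepsilon}$, for $T=4\Delta$ |
| $V$, ratio, $T/\Delta$ bounded | $1+\varepsilon$ | exact solution, for $T=4\Delta$ |
| Makespan, ratio, $T/\Delta$ unrestricted | $2$ | $2-\varepsilon$ |
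| Total loops, ratio, $\Delta\le T$ | $2N$ | $N^{1-\varepsilon}$, for $T=4\Delta$ |
| Number of held aircraft | exact, by [2] | |

Three questions remain. Theorem 4 determines the exponent of the additive error, but it does not exclude an error $o(\sqrt{TV^*})$, such as a saving of a logarithmic factor. The best ratio for the mean landing time is not determined when $T/\Delta$ is unrestricted; by Corollary 2(a), only instances with $\bar t^{\,*}=O(P/\varepsilon^2)$ stand in the way of a ratio $1+\varepsilon$. Finally, our boards need room for three landings per loop, and we do not know whether the square root lower bound persists for $T\le3\Delta$.

## APPENDIX

We prove Theorem 6 by showing that it is NP-hard to decide whether two rounds suffice. We use the coordinates of Section 4, now with many columns.

**Definition.** A *system* has integer unknowns

$$0\le y_1\le\dots\le y_n<\Delta,\qquad 0\le z_1\le\dots\le z_n<\Delta,$$

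and conditions of the following kinds, where $\alpha,\beta$ are offsets and $I$ is an interval of offsets.

- *Range:* "$y_j\in I$", or the same condition on $z$.
- *Link:* "$y_j\ge\alpha$ or $y_k\le\beta$" with $j<k$, or the same condition on $z$.
- *Joint range:* "$y_j\in I$ or $z_j\in I$".
- *Joint link:* "$\max(y_j,z_j)\ge\alpha$ or $\min(y_{j+1},z_{j+1})\le\beta$".

The *span* of a condition is the interval from its smallest to its largest index. We require that each unknown occur in exactly one condition, and that any two links on the same sequence have nested or disjoint spans.

**Lemma 5.** *Given a system and $T\ge(n+1)\Delta$, one can construct in polynomial time a one interval instance such that $C^*\le T+(n+1)\Delta$ if the system is solvable, and $C^*>2T$ otherwise.*

**Proof —** Interpret $y_j$ and $z_j$ as the offsets of landings in the slots $(1,j)$ and $(2,j)$. Every condition then says that at least one of its slots has a landing whose time modulo $T$ lies in a certain interval $J$. For both kinds of link, $J$ runs from offset $\alpha$ in the first column of the span to offset $\beta$ in the last.

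For a condition with $s$ unknowns and span $[j,k]$, create $s$ aircraft. One has interval $J$, and the other $s-1$ have interval $[(j-1)\Delta,\,k\Delta-1]$. If the condition involves only $z$, add $T$ to these intervals. There are $2n$ aircraft in all.

Given a solution of the system, land the aircraft of each condition in its own slots, and give the aircraft with interval $J$ a slot which satisfies the condition. The makespan is at most $T+(n+1)\Delta$.

Conversely, suppose that all aircraft land before $2T$. The data are integers, so we may round all landing times down. Every one of the $2n$ slots then contains exactly one aircraft, and the offsets form nondecreasing sequences $y$ and $z$.

Order the conditions as follows: first the joint conditions, then the conditions on $z$ by increasing length of span, and then the conditions on $y$ by increasing length of span. The aircraft of a condition can reach only its own slots and those of earlier conditions. Indeed, a joint condition owns all the slots in its span. The aircraft of a condition on $z$ cannot reach round 1. On a given sequence, an unknown strictly inside the span of a link belongs to a joint condition, a range, or a shorter link.

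By induction along this order, the aircraft of each condition fill its own slots. The aircraft with interval $J$ then shows that the condition holds. □

**Lemma 6.** *It is NP-hard to decide whether a system is solvable.*

**Proof —** We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [6]. In this problem every clause has at most three literals, all of the same sign. The formula comes with a drawing without crossings. The variables are segments of a horizontal line, the positive clauses lie above the line, the negative clauses lie below it, and vertical legs join clauses to their variables. By repeating literals on adjacent legs, we may assume that every clause has three legs.

**Cells.** The system is a concatenation of *cells*, each consisting of consecutive columns. Cell number $g\ge0$ uses the offsets $3g,3g+1,3g+2$, which we write as $0,1,2$. We take $\Delta$ to be three times the number of cells. Range conditions fix both unknowns in the first and last columns of each cell. Unknowns not mentioned below receive a trivial range. Cells therefore interact only through links.

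A link *opens* at its first unknown and *closes* at its second. We say that an end of the link is *served* if the inequality at that end holds. Thus each link needs at least one served end.

A *$(k,l)$ transfer cell* closes $k$ links on $z$, its inputs, and opens $l$ links on $y$, its outputs. Its columns are, in order:

1. One column with $(y,z)=(1,0)$.
2. $l$ columns, in each of which a link opens on $y$, served if $y\ge2$.
3. One column with the condition "$y=1$ or $z=1$".
4. $k$ columns, in each of which a link closes on $z$, served if $z\le0$.
5. One column with $(y,z)=(2,1)$.

If an input is served, then $z=0$ in the column of item 3. Hence $y=1$ there, and no output is served. On the other hand, the constant interior values $(1,0)$ serve all the inputs, and $(2,1)$ serve all the outputs. Exchanging $y$ and $z$ gives a transfer cell in the other direction.

A *closing clause cell* has eight columns:

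| Column | Condition |
|---|---|
| 1 | $y=z=0$ |
| 2 | $y\ge1$ or $z\ge1$ |
| 3 | a link closes on $z$, served if $z\le0$ |
| 4 | $z\ge1$ |
| 5, 6 | $\max(y_5,z_5)\ge2$ or $\min(y_6,z_6)\le0$ |
| 7 | a link closes on $z$, served if $z\le1$, and a link closes on $y$, served if $y\le1$ |
| 8 | $y=z=2$ |

This cell cannot serve all three links. If it did, column 3 would give $z_2=0$, and so $y_2\ge1$. Together with columns 4 and 7, this forces $y_5=y_6=z_5=z_6=1$, which violates the joint link. Any two of the links can be served, by the following values in columns 2 to 7:

| Ends served | $y_2,\dots,y_7$ | $z_2,\dots,z_7$ |
|---|---|---|
| $z_7,\ y_7$ | all 0 | all 1 |
| $z_3,\ y_7$ | all 1 | 0, 0, 2, 2, 2, 2 |
| $z_3,\ z_7$ | all 2 | 0, 0, 1, 1, 1, 1 |

Reverse the columns of this cell and replace each offset $\sigma$ by $2-\sigma$. This preserves the kinds of condition, and gives an *opening clause cell*. It opens two links on $z$ and one on $y$, and can serve any two of them but not all three.

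**Assembly.** On each sequence, always close the most recently opened link that is still open. The open links then form two stacks, and the spans are nested or disjoint as required.

Write the open links in one list: the $z$ stack from bottom to top, followed by the $y$ stack from top to bottom. A $(1,1)$ transfer cell replaces one link by its continuation and moves the junction of the stacks by one position. We can therefore move the junction anywhere in the list. There, an opening clause cell inserts three consecutive entries, a closing clause cell deletes three consecutive entries, and a $(k,l)$ transfer cell replaces $k$ consecutive entries by $l$ new ones.

List the legs on one side of the drawing from left to right. Since the clauses do not cross, an innermost clause has three consecutive legs. The list can thus be emptied by repeatedly deleting the three consecutive legs of a clause, and it can be built by the reverse process. We construct the system in three stages:

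1. Build the list of negative occurrences with opening clause cells.
2. For each variable, use one transfer cell, its *variable cell*, to replace its negative occurrences by its positive occurrences.
3. Empty the resulting list with closing clause cells.

The number of cells is at most quadratic in the size of the formula.

**Equivalence.** Each occurrence has become a chain of links, joined by $(1,1)$ transfer cells, between its clause cell and its variable cell. The chain has one more link than it has intermediate cells, and each intermediate cell serves at most one end. So the clause cell or the variable cell must serve the chain. Conversely, if either does, the intermediate cells can serve all the remaining links.

Given a solution of the system, make a variable true if its cell serves an output, and false otherwise. Every clause cell leaves some chain unserved, and the variable cell must serve that chain. If the occurrence is positive, the variable is true. If it is negative, the variable cell serves an input and hence no output, so the variable is false. In both cases the clause is satisfied.

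Given a satisfying assignment, let the cell of each true variable serve all its outputs, and the cell of each false variable all its inputs. In each clause, pick a true occurrence and let the clause cell serve the other two. Every chain is then served, so the system is solvable. □

**Proof of Theorem 6 —** Apply Lemma 5 to the systems of Lemma 6, with $T=\lceil2/\varepsilon\rceil(n+1)\Delta$. It is then NP-hard to distinguish $C^*\le(1+\varepsilon/2)T$ from $C^*>2T$. Since $(2-\varepsilon)(1+\varepsilon/2)<2$, an algorithm with ratio $2-\varepsilon$ would distinguish the two cases. □
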